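# Nearly Optimal Communication for Convex Vertical Federated Learning: Classification and Regularized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL), the $d$ features of $n$ examples are divided among $T$ parties, and one full gradient of a linear model costs about $nT$ units of communication. We show that the whole training costs little more. For arbitrary convex losses and an arbitrary convex regularizer, $\tilde O(nT+d^2)$ bits suffice. The accuracy and the magnitudes of the input enter only through logarithms, and no smoothness or conditioning is assumed. For logistic regression and support vector machines, we prove that $\Omega(nT)$ bits are necessary even for a polynomial approximation factor. For regression the same scheme is sublinear. It uses $\tilde O(Td/\varepsilon+d^2)$ bits for regularized least squares and $\tilde O(Tn^{1-2/p}(d/\varepsilon^2)^{2/p}+d^2)$ bits for $\ell_p$ regression with $p>2$. Both leading terms are optimal, the second for two parties and small constant $\varepsilon$.

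## 1 Introduction

Federated learning trains a model on data held by several parties. In its vertical form, every party knows some of the features of every example. Even the prediction $x_i^\top\theta$ of a linear model is then a sum of $T$ locally held numbers. A full gradient costs about $nT$ units of communication, and standard methods pay this in every iteration. The number of iterations grows polynomially with the condition number, the inverse accuracy or the dimension. Sending the whole dataset instead costs $nd$ units.

Huang, Li, Sun and Zhao [1] asked whether the communication can be made sublinear in $n$ without losing quality. They constructed coresets for regularized linear regression and $k$-means under assumptions on the data, and named logistic regression as an open direction. Their regression coreset has size $\tilde O(\varepsilon^{-2}\gamma^{-2}d^3)$, where $\gamma$ measures how independent the parties' features are. Their lower bounds apply to building coresets, and the cost of training on a coreset is left as a parameter. This leaves the following question.

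> *How many bits does it take to train a convex model in VFL, on arbitrary data, and for which losses is the answer sublinear in $n$?*

**Our contribution.** We answer it for the main convex models, up to polylogarithmic factors and an additive $d^2$.

1. We give one scheme that solves every convex problem over linear models to high accuracy with $\tilde O(nT+d^2)$ bits (Section 3). More generally, $n$ can be replaced by an *effective size* $m$, which discounts examples lying deep inside a zero region of their loss. This is the main result.
2. For logistic regression and support vector machines (SVMs), we prove a matching $\Omega(nT)$ bound for all randomized schemes (Section 4). Sublinear training is therefore impossible for these tasks without assumptions.
3. For regularized regression, we obtain sublinear schemes with no structural assumption on the data, together with lower bounds (Section 5).

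| Task | Upper bound (bits) | Lower bound (bits) |
|---|---|---|
| Any convex loss, high accuracy | $\tilde O(nT+d^2)$ | $\Omega(nT)$ in the worst case |
| Logistic regression, SVM | $\tilde O(nT+d^2)$ | $\Omega(nT)$, any polynomial factor |
| Regularized least squares, factor $1+\varepsilon$ | $\tilde O(T\min\{n,d/\varepsilon\}+d^2)$ | $\Omega(T\min\{n,d/\varepsilon\})$ |
| Regularized $\ell_p$, $p>2$, factor $1+\varepsilon$ | $\tilde O(Tn^{1-2/p}(d/\varepsilon^2)^{2/p}+d^2)$ | $\Omega(n^{1-2/p}d^{2/p})$ for $T=2$ |

### 1.1 More related works

**Feature-partitioned learning.** Chen, Luo and Zhang [2] showed that a class of first-order methods needs about the square root of the condition number in rounds, each exchanging vectors of length $n$. The cost of our scheme does not depend on the condition number.

**Communication complexity of optimization.** Vempala, Wang and Woodruff [3] and Ghadiri et al. [4] study data partitioned by rows, where each example can be evaluated locally. Closest to our setting, Li, Lin and Woodruff [5] consider additively shared matrices and unregularized $\ell_p$ regression with $p\le2$. They prove $\tilde\Theta(Td^2+Td/\varepsilon)$ for $p=2$. For $p>2$, the embeddings of Woodruff and Zhang [6] lead to bounds of the form $n^{1-2/p}\,\mathrm{poly}(d/\varepsilon)$ per party. These methods rely on the loss being a norm.

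**Interior-point and cutting-plane methods.** Updating rows lazily and detecting changes by sketches comes from fast algorithms for tall linear programs [7], which were extended to empirical risk minimization in [8]. Those works bound running time. Charging $\ell_1$ movement to the decrease of a potential comes from [9]. Barriers and centroid cuts were combined for a different purpose in [10]. Our smoothing uses the log-Laplace transform behind the entropic barrier [11]. The new ingredient is a dichotomy: a target point yields either a descent step that pays for its own updates, or a random cut built from a few rows.

## 2 Problem Formulation/Model

**Communication model.** The columns of $X\in\mathbb R^{n\times d}$ are divided among $T$ parties, where $2\le T\le d$. Party $T$ also holds $y\in\mathbb R^n$. The partition is *balanced* if every party has $\lfloor d/T\rfloor$ or $\lceil d/T\rceil$ columns. As in [1], each party has a link to a server, which must output the solution.

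We count the bits sent on all links in both directions. Random bits are shared, and local computation is free. A party's messages depend only on its input, the random bits and its own link. Transcripts are prefix-free.

Let $x_i$ be the $i$-th row of $X$, and put $u_i(\theta)=x_i^\top\theta-y_i$.

**Definition 2.1 (Vertical convex learning (VCL)).** Let $U,L\ge2$, let $W=2U^2$, and let $\mathbb B$ be the Euclidean ball of radius $U$. Suppose that $\|x_i\|,|y_i|\le U$. Party $T$ knows convex $L$-Lipschitz losses $\ell_i:[-W,W]\to\mathbb R$. The server knows a convex $L$-Lipschitz regularizer $R:\mathbb B\to\mathbb R$. The objective is
$$F(\theta)=\sum_{i=1}^n\ell_i(u_i(\theta))+R(\theta),\qquad F^*=\min_{\mathbb B}F .$$

Class labels and example weights can be absorbed into the $\ell_i$.

**Problem 1 (Training in VFL).** Given $\kappa\ge1$ and $\eta\in(0,1/100]$, find a *$(\kappa,\eta)$-solution*, meaning a point $\hat\theta\in\mathbb B$ with $F(\hat\theta)\le\kappa F^*+\eta$, with probability at least $0.9$.

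Put $\Lambda=10+\log(ndUL/\eta)$. The notation $\tilde O$ hides powers of $\Lambda$. *With high probability* (w.h.p.) means with probability $1-2^{-c\Lambda}$ for any desired constant $c$. All our lower bounds use instances with $U$ and $L$ polynomial in $n$, $d$ and $\kappa$.

**Definition 2.2 (Effective size).** Suppose everyone knows a set $I\subseteq[n]$ and, for each $i\notin I$, a number $\tau_i\ge1/L$ such that $\ell_i$ vanishes on $[-\tau_i,\tau_i]$. The effective size of $\theta$ is
$$\mathrm{eff}(\theta)=|I|+\sum_{i\notin I}u_i(\theta)^2/\tau_i^2 .$$

The choice $I=[n]$ is always available and gives $\mathrm{eff}\equiv n$.

## 3 A Unified Scheme for VCL via Lazy Descent and Random Cuts

**Theorem 3.1 (The performance of Algorithm 1).** *Let $\max\{1,|I|\}\le m\le n$. There is a scheme with $\tilde O(mT+d^2)$ bits and $\tilde O(d)$ rounds that w.h.p. returns $\hat\theta\in\mathbb B$, together with $F(\hat\theta)$ up to $\pm\eta$, such that*
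$$F(\hat\theta)\le F(\theta)+\eta\qquad\text{for every }\theta\in\mathbb B\text{ with }\mathrm{eff}(\theta)\le m .$$
*If no such $\theta$ exists, the scheme may instead return nothing.*

**Corollary 3.2 (All convex losses).** *Every instance of VCL has a $(1,\eta)$-solution computable with $\tilde O(nT+d^2)$ bits.*

In particular, training on any weighted coreset of $m$ rows costs $\tilde O(mT+d^2)$ bits. This supplies the training cost left unspecified in [1, Theorem 2.5] for convex objectives. We now describe the scheme. The proof is in Appendix A.

**Smoothing.** From an initial sketch, the server obtains a convex body $\Theta\subseteq\mathbb B$ that contains all competitors and on which $\mathrm{eff}=O(m)$. The scheme runs in phases with a parameter $\delta$, halved after each phase. A phase approximately minimizes
$$\Phi(\theta)=\sum_i f_i(u_i(\theta))+\hat R(\theta),\qquad \hat R=R/\delta,$$
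over $\Theta$. Here $f_i$ is a smooth convex approximation of $\ell_i/\delta$, defined in Appendix A.2. We write $\sigma_i=\sqrt{f_i''}$.

**Tags.** Each row is *awake* or *asleep*. An awake row has a *tag* $(g_i,s_i)$ known to everyone. To tag a row at $\theta$, the parties compute $u_i(\theta)$, and party $T$ announces the values of $(f_i',\sigma_i)$ there. Sleeping rows are ignored. At the current point $\theta$, define
$$\Delta_i(z)=x_i^\top(z-\theta),\qquad M(z)=\sum_{i\text{ awake}}g_i\Delta_i(z)+\hat R(z)-\hat R(\theta),\qquad N(z)=\sum_{i\text{ awake}}s_i|\Delta_i(z)|.$$

Thus $M(z)$ is the predicted change of $\Phi$ on going to $z$, and $N(z)$ is the rate at which tags go out of date in that direction. The server learns the function $M$ from the vector $\sum_i g_ix_i$. This takes $d$ numbers in total, since each party sends only its own block.

Let $\beta$ be a small constant. Let $K=C_1\Lambda$ and $\bar m=C_2m\Lambda$ for large constants $C_1,C_2$. For a target point $p$, a norm sketch gives the server a number $D$ with
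$$N(p)+\bar m\le D\le3(N(p)+\bar m).\tag{1}$$

> **Algorithm 1: one phase, started at $\theta\in\Theta$**
>
> 1. Wake the rows of $I$, and wake each other row with probability $\min\{1,16u_i(\theta)^2/\tau_i^2\}$. Tag these rows. All others sleep.
> 2. Run $O(\Lambda)$ *epochs*. An epoch sets $\pi$ to the uniform distribution on $\Theta$ and repeats Steps 3–5 $O(d\Lambda)$ times.
> 3. Let $p$ be the centroid of $\pi$. Compute $M$ and $D$.
> 4. While $M(p)\le-\beta D$, call MOVE and recompute $M$ and $D$.
> 5. Call CUT.
>
> **UPDATE$(h)$.** Go to $\theta_h=\theta+h(p-\theta)$. Independently for each row:
> - if it is awake, tag it again with probability $\min\{1,Ks_i|\Delta_i(\theta_h)|\}$;
> - if it is asleep, wake and tag it with probability $\min\{1,K\Delta_i(\theta_h)^2/(h\tau_i^2)\}$.
>
> **MOVE.** Put $G=-M(p)$. A *probe* at $h$ runs UPDATE$(h)$ tentatively, records the value $e(h)$ of $-M(p)$ computed with the new tags and the old $\theta$, and undoes the update.
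> - Probe $h_0,2h_0,4h_0,\dots$ until $e(h)<G/2$ or $h=1$. Here $h_0=2^{-O(\Lambda)}$ is a small power of two.
> - If $e(h)<G/2$, bisect between $h$ and the previous probe (or $0$) down to length $h_0$. Keep $e<G/2$ at the right end and $e\ge G/2$ at the left, where $e(0)=G$. Let $h$ be the right end.
> - Commit UPDATE$(h)$, using fresh randomness.
>
> **CUT.** Let $A$ be an affine function with $A\le M/D$ and $A(p)=M(p)/D$.
> - If the standard deviation of $A$ under $\pi$ is at least $10\beta$, condition $\pi$ on $\{A\le0\}$. If this set has mass zero, end the epoch.
> - Otherwise, put each awake row in a set $S$ independently with probability $q_i=\min\{1,128s_i|\Delta_i(p)|/D\}$. Send the rows of $S$ to the server. Multiply $\pi$ by $e^{-A-B}$ and normalize, where
> $$B(z)=\frac1{5D}\Big(\bar m+\sum_{i\in S}\frac{s_i|\Delta_i(z)|}{q_i}\Big).$$

A move of length $h$ changes $\tilde O(1+hD)$ tags and lowers $\Phi$ by $\Omega(hD)$. A phase starts within $O(\bar m)$ of the minimum, so the terms $hD$ sum to $O(\bar m)$.

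When no move is possible, $A+B$ is likely to be large at $p$, while its expectation near the optimum is nonpositive. A single cut may hurt the optimum, since $B$ has heavy tails. We therefore measure progress by relative entropy, for which a bound in expectation is enough.

**Privacy.** The server sees sketches, some predictions and $\tilde O(d)$ complete rows. We claim no privacy guarantee.

## 4 Training for Classification

Take labels $b_i\in\{\pm1\}$, and let the loss of example $i$ be $\ell(b_ix_i^\top\theta)$. Logistic regression has $\ell(t)=\ln(1+e^{-t})$, and the SVM has $\ell(t)=\max\{0,1-t\}$. Proofs are in Appendix B.

**Communication complexity lower bound.**

**Theorem 4.1 (Lower bound for logistic regression and SVM).** *Let $n\ge2T$ and $\kappa\ge1$, and let every party hold at least one feature. For either loss, and with $R=0$, computing a $(\kappa,\eta)$-solution requires $\Omega(nT)$ bits.*

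**Communication-efficient training.** By Corollary 3.2, both tasks have communication complexity $\tilde\Theta(nT)$ when $n\ge\max\{2T,d^2/T\}$. A polynomial approximation factor and an inverse-polynomial additive error thus have the same cost, up to logarithms.

**Remark 4.2 ($k$-means).** A similar obstruction applies to the clustering task of [1]. For $k=4$, $T=d=2$ and $\eta<1/(1600\kappa)$, finding centers of cost at most $\kappa\,\mathrm{OPT}+\eta$ requires $\Omega(n)$ bits. This extends the coreset lower bound of [1, Theorem 5.1] to training.

## 5 Training for Regularized Regression

Here $F(\theta)=\|X\theta-y\|_p^p+R(\theta)$, where $R\ge0$ is convex and $p\ge2$ is a constant. The case $p=2$ is the problem VRLR of [1] with a convex regularizer. It includes ridge regression, the Lasso and the elastic net. Proofs are in Appendix C.

**Communication complexity lower bounds.**

**Theorem 5.1 (Lower bounds for regression).** *Let the partition be balanced, $n\ge2d$ and $R=0$.*

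*(a) For $p=2$ and $\varepsilon\in(0,1)$, a $(1+\varepsilon,\eta)$-solution requires $\Omega(T\min\{n,d/\varepsilon\})$ bits.*

*(b) For $p>2$, $T=2$ and $\varepsilon\le4^{-p}/100$, it requires $\Omega(n^{1-2/p}d^{2/p})$ bits.*

**Communication-efficient training.**

**Theorem 5.2 (Sublinear schemes for regression).** *For every dataset and every $\varepsilon\in(0,1)$, a $(1+\varepsilon,\eta)$-solution can be computed with*

*(a) $\tilde O(T\min\{n,d/\varepsilon\}+d^2)$ bits if $p=2$;*

*(b) $\tilde O(Tn^{1-2/p}(d/\varepsilon^2)^{2/p}+d^2)$ bits if $p>2$.*

For (a), the parties sketch their columns locally and solve the sketched problem without sending it to the server. For (b), we write $|u|^p$ as a mixture of hinge functions and sample the hinges. Every sampled loss is convex and vanishes near zero, so Theorem 3.1 applies with a sublinear effective size.

## 6 Conclusion and Future Directions

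On large datasets, convex training in VFL costs as much as one gradient, up to logarithmic factors. This is optimal for logistic regression and SVMs, while regression admits sublinear schemes.

Our lower bounds do not address the additive $d^2$, so the results are tight when the other term dominates. For $p>2$, we have not determined the dependence on $T$ and $\varepsilon$. We have also not optimized the logarithms or the server's running time, and we report no experiments. Practical and private versions of the scheme are natural next steps.

# Appendix

## A Proof of Theorem 3.1

We choose the constants in the order $\beta$, $\alpha=\beta/20$, $H=13/\beta$, $C_1$, $C_2$. The numerical precision is chosen last.

### A.1 Preparation

We use the following published facts about log-concave distributions.

- **(L1)** A closed halfspace containing the centroid has mass at least $1/e$ [12].
- **(L2)** An affine function $Z$ with standard deviation $s>0$ has density at most $1/s$, and $\Pr[|Z-\mathbb EZ|>ts]\le e^{1-t}$ [12].
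- **(L3)** A real log-concave variable with standard deviation $s$ has third central moment at most $2s^3$ in absolute value [11].

**Rounding.** Round the entries of $X$ and $y$ toward zero to $O(\Lambda)$ bits. On $\mathbb B$ this changes $F$ by at most $\eta/4$ and $\mathrm{eff}$ by at most $1/4$. From now on we use the rounded data. Rows with $\tau_i\ge W$ have zero loss and are discarded.

The server keeps $\theta$ and $p$ exactly. It sends each party its blocks of rounded copies $[\theta]$ and $[p]$. Tags, sampling probabilities and norm estimates are computed at the rounded points, and the tags are rounded too. With $O(\Lambda)$ bits, these errors are below any prescribed $2^{-O(\Lambda)}$. We call them *negligible*.

**The body $\Theta$.** Let $P(\theta)=\sum_{i\notin I}u_i(\theta)^2/\tau_i^2$. The parties apply a shared Gaussian matrix with $O(d+\Lambda)$ rows to the rows $(x_i,y_i)/\tau_i$, $i\notin I$, and send the rounded result. This costs $\tilde O(d^2)$ bits.

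By the subspace embedding property, w.h.p. the server obtains a convex quadratic $\tilde P$ with $P/2-1\le\tilde P\le2P+1$ on $\mathbb B$. Put $\Theta=\{\theta\in\mathbb B:\tilde P(\theta)\le4m\}$. Every competitor has $\tilde P<4m$. So if $\Theta$ has empty interior, there is no competitor, and the scheme returns nothing. Otherwise, for all $\theta,z\in\Theta$,
$$P(\theta)\le10m,\qquad\sum_{i\notin I}\frac{(x_i^\top(z-\theta))^2}{\tau_i^2}\le40m.\tag{2}$$

**Lemma A.1 (Sketching a shared vector).** *Let $a\in\mathbb R^n$ be the sum of $T$ vectors held by the parties, with $O(\Lambda)$-bit fixed-point entries. Each of the following can be done w.h.p. in $O(1)$ rounds.*

*(a) Find a number in $[\|a\|_1,\frac32\|a\|_1]$, using $\tilde O(T)$ bits.*

*(b) Let $r\in\{1,2\}$ and $q_i=\min\{1,c_i|a_i|^r\}$, with public weights $0\le c_i\le2^{O(\Lambda)}$. Given $V\ge\max\{1,\sum_i q_i\}$, sample each $i$ independently with probability $q_i$ and learn the sampled $a_i$, using $\tilde O(TV)$ bits.*

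*Proof.* Part (a) is the linear $\ell_1$ sketch of [13]. Part (b) is a form of precision sampling [14].

Draw shared uniform $\xi_i\in(0,1)$ and put $w_i=(c_i/\xi_i)^{1/r}a_i$. The set $\{i:|w_i|\ge1\}$ has the required law. We have
$$Z:=\sum_i\min\{1,w_i^2\}\le\sum_i\min\{1,q_i/\xi_i\}.$$
The right side has mean $\sum_i q_i(1+\ln(1/q_i))\le2V(1+\ln n)$. By a Chernoff bound, $Z\le Z_0=O(V\Lambda)$ w.h.p.

Hash the indices into $10^4Z_0$ buckets with random signs. For a fixed $i$, with probability at least $0.9$ the other indices in its bucket contribute at most $10^{-3}$ to $Z$. In that case, Chebyshev's inequality shows that the signed bucket sum estimates $w_i$ within $1/5$ with probability at least $0.97$.

The parties send the rounded bucket sums of their shares for $O(\Lambda)$ repetitions. W.h.p. these sums have magnitude $2^{O(\Lambda)}$, and the medians estimate every $w_i$ within $1/4$. At most $4Z_0$ estimates have absolute value at least $3/4$, and they include all sampled indices. The server requests the exact shares of these $a_i$. ∎

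We analyze the run in which (b) always returns the set defined by the $\xi_i$. The actual run agrees with it unless a sketch fails.

For awake rows put $v_i=s_i\Delta_i(p)$ and $\bar v_i=s_ix_i^\top([p]-[\theta])$. Let $D$ be $2\bar m$ plus the estimate of $\|\bar v\|_1$ from (a). Since $\|v-\bar v\|_1$ is negligible, (1) holds. Also $\|\bar v\|_1\le D$.

### A.2 Smoothing the losses

The phases use $\delta=4nLU^2,\ 2nLU^2,\dots$, ending with the first value at most $\eta/(6\bar m)$. There are $O(\Lambda)$ of them. With $L'=1+L/\delta$, define
$$\phi_i(g)=\max_{|u|\le W}\big(gu-\ell_i(u)/\delta\big),\qquad f_i^0(u)=\ln\int_{-L'}^{L'}e^{gu-\phi_i(g)}\,dg .$$
For $i\in I$ put $f_i=f_i^0$. For $i\notin I$ put $f_i(u)=f_i^0(u)-f_i^0(0)-(f_i^0)'(0)\,u$.

**Lemma A.2 (Properties of the smoothing).**

*(a) On $[-W,W]$, the functions $|f_i'|$, $\sigma_i$ and $1/\sigma_i$ are at most $2^{O(\Lambda)}$, and $1/\sigma_i$ is $1$-Lipschitz.*

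*(b) If $i\notin I$ and $|u|\le\tau_i/2$, then $|f_i'(u)|\le8|u|/\tau_i^2$.*

*(c) On $\Theta$ we have $|\Phi-F/\delta|\le\bar m/6$.*

*Proof.* Consider the log-concave density proportional to $e^{gu-\phi_i(g)}$ on $[-L',L']$. Its mean, variance and third central moment are the first three derivatives of $f_i^0$ at $u$.

(a) By (L3), $|f_i'''|\le2\sigma_i^3$, which says that $|(1/\sigma_i)'|\le1$. The bounded support gives $|f_i'|\le2L'$ and $\sigma_i\le L'$. The exponent is $2W$-Lipschitz in $g$, so the density is at most $e^2W$. Hence $\sigma_i=\Omega(1/W)$.

(b) Here $\ell_i\ge0$ by convexity. So $\phi_i(0)=0$ and $\phi_i(g)\ge\tau_i|g|$. Since $\phi_i$ is convex, for $|u|\le\tau_i/2$ the log-density decreases away from $g=0$ at rate at least $\tau_i/2$. Thus $|g|$ is stochastically dominated by an exponential variable of mean $2/\tau_i$. This gives $f_i''(u)\le8/\tau_i^2$ and $|(f_i^0)'(0)|\le2/\tau_i$. The claim follows from $f_i'(0)=0$.

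(c) The exponent is at most $\ell_i(u)/\delta$, with equality at a subgradient in $[-L',L']$. By its Lipschitz bound,
$$-2-\ln W\le f_i^0(u)-\ell_i(u)/\delta\le\ln(2L').$$
So each row of $I$ contributes an error of $O(\Lambda)$.

Now let $i\notin I$. If $|u|\le\tau_i/2$, the error is at most $4u^2/\tau_i^2$. Otherwise it is at most $O(\Lambda)+2|u|/\tau_i=O(\Lambda u^2/\tau_i^2)$. By (2) the total is $O(m\Lambda)$, which is at most $\bar m/6$ for large $C_2$. ∎

Put $t=\sigma_i(u)|w-u|$. By (a), $\sigma_i(w)\ge\sigma_i(u)/(1+t)$, and $\sigma_i(w)\le\sigma_i(u)/(1-t)$ if $t<1$. Integration gives
$$f_i(w)-f_i(u)-f_i'(u)(w-u)\ge t-\ln(1+t)\ge\frac t2-\frac14,\tag{3}$$
$$|f_i'(w)-f_i'(u)|\le\frac{\sigma_i(u)\,t}{1-t}\qquad(t<1).\tag{4}$$

### A.3 The tags stay accurate

Call a state at the point $\theta$ *sound* if the following hold.

- Every awake row has $|g_i-f_i'(u_i(\theta))|\le\alpha s_i$ and $s_i\le2\sigma_i(u_i(\theta))$.
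- Every sleeping row has $|u_i(\theta)|\le\tau_i/2$.
- At most $\bar m$ rows are awake. We do not require this of the tentative state of a probe.

**Lemma A.3 (Soundness).** *W.h.p., every state of a phase, including the tentative ones, is sound as long as the committed step lengths sum to at most $H$.*

*Proof.* Suppose a row faces trials in which it is selected with conditional probabilities $\min\{1,K\chi_t\}$, where $\chi_t$ is determined by the past. Then
$$\mathbf 1\{\text{not yet selected}\}\cdot e^{K\sum_t\chi_t}$$
is a supermartingale. Apply this to one row and the committed updates from a fixed time on, possibly followed by one probe.

The scheme is stopped if it exceeds its budget, so there are $2^{O(\Lambda)}$ choices of the row, the start and the end. For large $C_1$, w.h.p. no row escapes selection in such a sequence with
$$\sum_t\chi_t\ge\min\Big\{\frac\alpha6,\ \frac1{64(H+1)}\Big\}.$$

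For an awake row, $\chi_t$ is $s_i$ times its displacement. So $u_i$ has moved by at most $\alpha/(5s_i)$ since it was last tagged, including rounding. The first condition follows from (4) and Lemma A.2(a).

A sleeping row had $|u_i|<\tau_i/4$ in Step 1, up to rounding. If its displacements are $\Delta_t$, then $\chi_t=\Delta_t^2/(h_t\tau_i^2)$. By Cauchy–Schwarz,
$$\sum_t\frac{|\Delta_t|}{\tau_i}\le\Big(\sum_th_t\sum_t\chi_t\Big)^{1/2}\le\frac18 .$$
This gives the second condition.

By (2), Step 1 wakes $O(m)$ rows in expectation, and UPDATE$(h)$ wakes at most $41Khm$. These conditional expectations sum to $O(KHm)$. The Chernoff bound for adapted indicators gives the third condition for large $C_2$. ∎

Suppose the state at $\theta'\in\Theta$ is sound. By Lemma A.2(b), (2) and Cauchy–Schwarz, for all $\theta,z\in\Theta$,
$$\sum_{i\text{ asleep}}|f_i'(u_i(\theta'))|\,|x_i^\top(z-\theta)|\le160m\le\alpha\bar m/2.\tag{5}$$

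**Lemma A.4 (Growth).** *In a sound committed state, every $z\in\Theta$ satisfies*
$$\Phi(z)\ge\Phi(\theta)+M(z)+N(z)/5-\bar m/2 .$$

*Proof.* By (3), an awake row contributes at least
$$g_i\Delta_i(z)+(\tfrac14-\alpha)s_i|\Delta_i(z)|-\tfrac14$$
to $\Phi(z)-\Phi(\theta)$. There are at most $\bar m$ such rows, and $\alpha\le1/20$. By convexity and (5), the sleeping rows together contribute at least $-\bar m/4$. ∎

### A.4 Moves pay for their updates

**Lemma A.5 (Moves).** *Suppose all states involved are sound and (1) holds.*

*(a) A move of length $h$ lowers $\Phi$ by at least $0.4\beta hD$.*

*(b) It uses $\tilde O(d+ThD)$ bits and $O(\Lambda)$ rounds.*

*(c) Step 4 makes $O(\Lambda)$ moves for each target $p$.*

*Proof.* Define the smooth convex function
$$\psi(h)=\sum_if_i(u_i(\theta_h))+(1-h)\hat R(\theta)+h\hat R(p).$$
Then $\psi(0)=\Phi(\theta)$ and $\psi(h)\ge\Phi(\theta_h)$. Since $\psi''\le2^{O(\Lambda)}$, we may choose $h_0$ with $h_0\psi''\le\beta/20\le G/20$.

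Compare $e(h)$ with $-\psi'(h)$. Newly tagged rows cause a negligible error. Rows that keep their tags cause at most $\alpha N(p)$. Sleeping rows are covered by (5). So at $h=0$ and at every probe,
$$|e(h)+\psi'(h)|\le\alpha D\le G/20.\tag{6}$$

(a) The chosen $h$ is within $h_0$ of a point where $e\ge G/2$. Hence $-\psi'(h)\ge0.4G$. By convexity, $\psi(0)-\psi(h)\ge0.4Gh\ge0.4\beta hD$.

(b) There are $O(\Lambda)$ probes, each of length at most $2h$. In each update, the sampling probabilities sum to $O(K(1+hD))$. By Lemma A.1, finding and tagging the selected rows costs $\tilde O(T(1+hD))$ bits. Sending the points and the vector $\sum_i g_ix_i$ costs $\tilde O(d)$. Recall that $T\le d$.

(c) For the fixed target $p$, let $\Gamma(\theta)=-\psi'(0)$. By (6), a move requires $\Gamma(\theta)\ge0.95G\ge0.95\beta$. Convexity of $\hat R$ gives
$$\Gamma(\theta_h)\le-(1-h)\psi'(h).$$
Either $h=1$ or $e(h)<G/2$. In both cases $\Gamma(\theta_h)\le0.55G\le0.6\,\Gamma(\theta)$. Since $\Gamma\le2^{O(\Lambda)}$ everywhere, there are $O(\Lambda)$ moves. ∎

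### A.5 Cuts make progress in expectation

Let $\theta^*$ minimize $\Phi$ on $\Theta$, and call $\Phi(\theta)-\Phi(\theta^*)$ the *gap*. Put $Q=(1-\varrho)\theta^*+\varrho\Theta$, where $\varrho=2^{-O(\Lambda)}$ is small enough that $\Phi\le\Phi(\theta^*)+\bar m$ on $Q$. Let
$$\Psi=\mathrm{KL}(\mathrm{Unif}(Q)\,\|\,\pi)\ge0 .$$
An epoch starts with $\Psi=d\ln(1/\varrho)=O(d\Lambda)$. The distribution $\pi$ stays log-concave, because $A$ is affine and $B$ is convex.

**Lemma A.6 (Cuts).** *Suppose the state is sound, (1) holds, and the gap exceeds $2\bar m$. Then CUT lowers $\Psi$ by at least $0.003$ in conditional expectation.*

*Proof.* Every $z\in Q$ has $\Phi(z)\le\Phi(\theta)-\bar m$. Lemma A.4 then gives $M(z)+(N(z)+\bar m)/5<0$. Since $\mathbb E_SB(z)\le(N(z)+\bar m)/(5D)$, we get
$$A(z)<0\quad\text{and}\quad A(z)+\mathbb E_SB(z)\le0\qquad(z\in Q).\tag{7}$$
Since Step 4 has ended, $\mathbb E_\pi A=A(p)>-\beta$.

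*Large standard deviation.* By (L1) and (L2), $\pi(A>0)\ge1/e-1/10>1/4$. By (7), the cut keeps all of $Q$. So $\Psi$ falls by at least $\ln(4/3)$.

*Small standard deviation.* By the tail bound in (L2), $\mathbb E_\pi e^{-2A}\le1.002$ if $\beta$ is a small enough absolute constant. This fixes $\beta$.

Let $Y=\sum_{i\in S}\min\{|v_i|,|\bar v_i|\}/q_i$, so that $B(p)\ge(\bar m+Y)/(5D)$. We have
$$\bar m+\mathbb EY\ge\tfrac34(N(p)+\bar m)\ge\frac D4,\qquad \operatorname{Var}Y\le\sum_{0<q_i<1}\frac{\bar v_i^2}{q_i}\le\frac{D^2}{128}.$$
By Chebyshev's inequality, $B(p)\ge1/40$ with probability at least $1/2$.

In that case, convexity gives $B\ge1/40$ on a halfspace containing $p$, which has mass at least $1/e$ by (L1). Since $B\ge0$ everywhere,
$$\mathbb E_S\mathbb E_\pi e^{-2B}\le1-\frac{1-e^{-1/20}}{2e}\le0.992 .$$

Let $Z=\mathbb E_\pi e^{-A-B}$ be the normalizing constant. By Cauchy–Schwarz, $\mathbb E_SZ\le\sqrt{1.002\cdot0.992}\le0.997$. The change of $\Psi$ is
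$$\mathbb E_{z\sim \mathrm{Unif}(Q)}[A(z)+B(z)]+\ln Z .$$
By (7) and Jensen's inequality, its expectation is at most $\ln0.997\le-0.003$. ∎

### A.6 Completing the proof

We show by induction that w.h.p. each phase starts with gap at most $5\bar m$ and ends with gap at most $2\bar m$. The first phase may start anywhere in $\Theta$, since $F$ varies by at most $4nLU^2$ on $\mathbb B$.

Consider a phase that starts with gap at most $5\bar m$, up to its first unsound state or failed sketch. By Lemma A.5(a),
$$\sum_{\text{moves}}hD\le\frac{5\bar m}{0.4\beta},\qquad\text{and so}\qquad\sum_{\text{moves}}h\le H.\tag{8}$$
The length of a move is fixed by its probes, so (8) holds for that move before it is committed. Lemmas A.1 and A.3 therefore show that w.h.p. no failure occurs.

In an epoch, count the cuts made before the gap falls to $2\bar m$ or a failure occurs. By Lemma A.6 and $\Psi\ge0$, their expected number is $O(d\Lambda)$. By Markov's inequality, an epoch with a large enough constant reaches this point with conditional probability at least $1/2$. Thus w.h.p. some epoch brings the gap down to $2\bar m$. It stays there, since moves only lower $\Phi$.

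By Lemma A.2(c), the phase ends with
$$F(\theta)-\min_\Theta F\le\tfrac73\delta\bar m .$$
After $\delta$ is halved, the gap is at most $\frac{14}3\bar m+\frac13\bar m=5\bar m$. This completes the induction.

After the last phase the error is at most $\eta/2$ for the rounded data, and hence at most $\eta$ for the original data. Sleeping rows have zero loss, so $F(\hat\theta)$ can be evaluated from the awake rows.

It remains to count the cost of a phase.

- Step 1 costs $\tilde O(mT)$ bits.
- There are $O(d\Lambda^2)$ cuts. Each reads $O(\Lambda)$ rows w.h.p. and costs $\tilde O(d)$ bits.
- There are $O(d\Lambda^3)$ moves. By Lemma A.5(b) and (8), they cost $\tilde O(d^2+\bar mT)$ bits together.

Summing over the phases gives $\tilde O(mT+d^2)$ bits and $\tilde O(d)$ rounds. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

Let $\nu$ be the distribution on $\{0,1\}^2$ with $\nu(0,0)=1/2$ and $\nu(0,1)=\nu(1,0)=1/4$. We use the following result of [15]. If a two-party protocol decides disjointness of $n'$-bit strings on every input with error at most $0.1$, then its transcript has entropy $\Omega(n')$ under $\nu^{n'}$, conditioned on the shared randomness. We apply it to each link, as in the symmetrization method of [16].

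**The instance.** Let $n'=n-T+1$. Party $j<T$ holds $a^j\in\{0,1\}^{n'}$, and party $T$ holds $c\in\{0,1\}^{n'}$. Each party uses one feature and sets its others to zero. There are two kinds of examples:

- for each $j<T$, the positive example $z_j=(e_j,-\frac12)\in\mathbb R^{T}$;
- for each $i\le n'$, the negative example $4\kappa n\cdot(a_i^1,\dots,a_i^{T-1},\,Tc_i-T-\frac12)$.

Suppose every $a^j$ is disjoint from $c$. Then $\theta=2\ln(8\kappa n)\cdot\mathbf 1$ gives every example margin at least $\ln(8\kappa n)$, so $F^*\le1/(8\kappa)$. A solution $\hat\theta$ has loss at most $1/4$. For either loss, this forces $z_j^\top\hat\theta>1/2$ for every $j$.

Suppose instead that $a^j$ meets $c$ and the other strings do not. Then $4\kappa n\,z_j$ is a negative example. Both losses satisfy $\ell(-t)\ge t$, and $F^*\le F(0)\le n$. Hence $4\kappa n\,z_j^\top\hat\theta\le\kappa n+\eta$, which gives $z_j^\top\hat\theta<1/2$.

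**The reduction.** Fix $j<T$. Alice plays party $j$. Bob holds $c$ and plays the server and all other parties. He draws their strings independently from the conditional law of $\nu^{n'}$ given $c$, so they are disjoint from $c$.

By the two cases above, $\hat\theta$ decides disjointness of $(a^j,c)$ on every input. So link $j$ carries $\Omega(n')$ bits in expectation when $(a^j,c)\sim\nu^{n'}$. The resulting distribution of the whole input does not depend on $j$. Summing over the $T-1$ links gives $\Omega(nT)$. ∎

### B.2 Proof of Remark 4.2

Given two strings $a,c$, take the points $(a_i,c_i)$ together with $(0,0)$, $(0,1)$, $(1,0)$ and $(t,0)$, where $t=1/(20\sqrt\kappa)$.

If the strings are disjoint, then $\mathrm{OPT}=0$, and the solution costs less than $t^2/4$. Each of the four added points then needs its own center within distance $t/2$. No center is within $1/2$ of $(1,1)$.

If the strings meet, then $\mathrm{OPT}\le t^2$, and the solution costs less than $1/4$. Some center is within $1/2$ of $(1,1)$. So the centers decide disjointness, which requires $\Omega(n)$ bits. ∎

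## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 5.1(a)

We use [17, Eq. (10)]. Suppose Alice and Bob hold the two sides of i.i.d. standard Gaussian pairs with correlation $r$. Let $\Pi$ be the transcript of any interactive protocol, and let $P^r$ be the joint law of $\Pi$ and one player's input. Then
$$\mathrm{KL}(P^r\,\|\,P^0)\le r^2\,\mathrm{H}(\Pi),$$
where the entropy $\mathrm H$ is taken under correlation $r$.

**The instance.** Set the features of party $T$ to zero. The remaining $d'\ge d/3$ columns form a standard Gaussian matrix $X$. Let $y=\rho Xb+z$, where $b\in\{\pm1\}^{d'}$ is uniform and $z$ is standard Gaussian.

Let $\theta^*$ be the least squares solution. For an absolute constant $C$, with probability at least $0.97$,
$$\|z\|^2\le Cn,\qquad\|X(\theta^*-\rho b)\|^2\le Cd',\qquad\sigma_{\min}(X)^2\ge n/C .$$
With probability at least $0.99$, the data and $\theta^*$ also obey a polynomial bound $U$.

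A solution satisfies $\|X(\hat\theta-\theta^*)\|^2\le\varepsilon\|z\|^2+\eta$. Hence $\|\hat\theta-\rho b\|^2\le C'(\varepsilon+d'/n)$ for an absolute constant $C'$. Choose
$$\rho^2=100C'(\varepsilon/d'+1/n).$$
Then at most $d'/100$ coordinates of $\hat\theta$ have the wrong sign. Counting all failure events, the average error probability of a sign is at most $0.2$. By Fano's inequality,
$$\sum_k \mathrm I(b_k;\hat\theta)=\Omega(d').$$

**One coordinate.** Let column $k$ belong to party $j$, and let $t_j$ be the expected number of bits on link $j$. Condition on the other columns, the other signs and the shared randomness. These are independent of $b_k$.

Alice holds the column $X_k$ and plays party $j$. Bob holds $\rho b_kX_k+z$, reconstructs $y$, and plays everyone else. After scaling, their inputs have correlation $b_k\rho/\sqrt{1+\rho^2}$. The output is a function of Bob's input and the transcript of link $j$. Mutual information is at most the average divergence from $P^0$, so $\mathrm I(b_k;\hat\theta)\le\rho^2t_j$.

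Summing over $k$ gives $\rho^2\lceil d/T\rceil\sum_jt_j=\Omega(d)$. Therefore $\sum_jt_j=\Omega(T/\rho^2)=\Omega(T\min\{n,d/\varepsilon\})$. ∎

### C.2 Proof of Theorem 5.1(b)

We take a direct sum of the $\ell_\infty$ argument of [15]. Put
$$r=\lfloor d/2\rfloor,\qquad k=\lfloor n/r\rfloor-1,\qquad G=4k^{1/p},\qquad J=\lceil4G\rceil .$$
Consider the path $(0,0),(0,1),(1,1),(1,2),\dots,(J,J)$. A *random path point* is obtained by choosing a uniform edge and then a uniform endpoint. Given the edge, the choice of endpoint affects only one coordinate.

**The instance.** There are $r$ blocks. Each has variables $(\theta,\theta')$, one for each party. It has $k$ rows with residuals $a_i\theta-c_i\theta'$, where the $(a_i,c_i)$ are independent random path points. It has one more row with residual $G(\theta'-1)$. Independently with probability $1/2$, a block is *planted*: one uniformly chosen pair is replaced by $(0,J)$. Unused rows and columns are zero.

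Every block has optimum at most $G^p=4^pk$, by taking $\theta=\theta'=0$. Guess that a block is planted exactly when its $\theta'$ is below $1/2$.

- An unplanted block has optimum at most $k$, by taking $\theta=\theta'=1$. A wrong guess means a cost of at least $(G/2)^p\ge2k$.
- In a planted block, a wrong guess means a cost of at least $(J/2)^p\ge2G^p$.

So each wrong guess adds at least $k$ to the cost, and a solution gives at most $r/50$ wrong guesses. The guess for a random block is right with probability at least $0.88$.

**Information.** Let the scheme use $t$ bits. Given the edges, the planted positions and the shared randomness, the endpoint choices are independent. The amounts of information that the transcript has about them therefore sum to at most $t$. Let $\iota$ be this amount for one row, conditioned on its block being unplanted. The average of $\iota$ over the rows is at most $2t/(rk)$.

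For a fixed row, define a protocol on inputs $(a,c)$. It places $(a,c)$ in that row and plants nothing else in that block. It draws the other edges and planted positions publicly, and the other endpoints privately. Let $\Pi_{ac}$ be the law of the transcript together with the public randomness.

We use two facts from [15] about the Hellinger distance $\mathsf h$:

- the information about a uniform bit is at least the squared distance between the two conditional laws;
- $\mathsf h^2(\Pi_{00},\Pi_{0J})\le2\,\mathsf h^2(\Pi_{00},\Pi_{JJ})$.

By the first fact and Cauchy–Schwarz, the distances along the $2J$ edges sum to at most $2J\sqrt\iota$. By the second, $\Pi_{0J}$ is within $O(J\sqrt\iota)$ of the law at every path point, also in total variation.

On average over the rows, the guess distinguishes $(0,J)$ from a random path point with advantage at least $0.76$. Hence $J^2t/(rk)=\Omega(1)$, and $t=\Omega(rk^{1-2/p})=\Omega(n^{1-2/p}d^{2/p})$. ∎

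### C.3 Proof of Theorem 5.2(a)

We follow the sketching argument of [18]. Let $m=\lceil Cd/\varepsilon\rceil$ for a large constant $C$. If $m\ge n$, use Corollary 3.2.

Otherwise, draw a shared $m\times n$ matrix $S$ with independent $N(0,1/m)$ entries. The parties compute their columns of $SX$ and $Sy$ locally. They apply Corollary 3.2, with error $\eta/2$, to
$$F_S(\theta)=\|S(X\theta-y)\|^2+R(\theta).$$
This costs $\tilde O(mT+d^2)$ bits.

Let $\theta^*$ minimize $F$ on $\mathbb B$, and put $w=X\theta^*-y$. Let the columns of $O$ be an orthonormal basis of the column space of $X$, and put $a=\|O^\top(S^\top S-\mathrm{Id})w\|$. Then $\mathbb Ea^2\le(d+1)\|w\|^2/m$, and $\|w\|^2\le F^*$. With probability at least $0.95$, we have $a^2\le\varepsilon F^*/8$, and $S$ preserves squared norms on the column space within $1\pm1/4$.

The function $F(\theta)-\|X(\theta-\theta^*)\|^2$ is convex and has the same directional derivatives at $\theta^*$ as $F$. So it is also minimized at $\theta^*$. With $E=F(\hat\theta)-F^*$ and $t=\|X(\hat\theta-\theta^*)\|$, this gives $E\ge t^2$. Therefore
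$$\eta/2\ge F_S(\hat\theta)-F_S(\theta^*)\ge E-t^2/4-2ta\ge E/2-4a^2 .$$
Hence $E\le\varepsilon F^*+\eta$. ∎

### C.4 Proof of Theorem 5.2(b)

We may assume that $\varepsilon\le1/2$. We may also assume that $d/\varepsilon^2\le n$, since otherwise Corollary 3.2 suffices. Put $k=Cd\Lambda/\varepsilon^2$ and $P(\theta)=\sum_i|u_i(\theta)|^p$. We run the following construction for each of the $O(\Lambda)$ values $V=\eta,2\eta,4\eta,\dots$ up to $2nW^p$.

**Random convex losses.** Let $\lambda=k/V$. For each row, draw a shared Poisson process $\mathcal P_i$ on $(0,\infty)$ with intensity $\lambda pt^{p-1}dt$. Define
$$\tilde\ell_i(u)=\frac{p-1}{\lambda}\sum_{t\in\mathcal P_i}\Big(\frac{|u|}t-1\Big)_+,\qquad\tau_i=\min\mathcal P_i,\qquad\tilde P(\theta)=\sum_i\tilde\ell_i(u_i(\theta)).$$
The loss $\tilde\ell_i$ is convex and vanishes on $[-\tau_i,\tau_i]$. The variable $\lambda\tau_i^p$ is standard exponential. Since $p>2$, direct integration gives, for a constant $C_p$,
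$$\mathbb E\tilde\ell_i(u)=|u|^p,\qquad\operatorname{Var}\tilde\ell_i(u)\le C_p|u|^p/\lambda,\qquad\mathbb E\tau_i^{-2}\le C_p\lambda^{2/p}.\tag{9}$$
By Markov's inequality, w.h.p. all the numbers $1/\tau_i$ and the Lipschitz constants of the $\tilde\ell_i$ on $[-W,W]$ are at most $2^{O(\Lambda)}$.

**No model is underestimated.** A sum of nonnegative terms over a Poisson process falls $x$ below its mean with probability at most $\exp(-x^2/(2\operatorname{Var}))$. Take $x=\varepsilon(P(\theta)+V)$. By (9), this probability is at most $\exp(-2\varepsilon^2k/C_p)$.

A union bound over a $2^{-O(\Lambda)}$-net of $\mathbb B$, which has $2^{O(d\Lambda)}$ points, shows that w.h.p.
$$\tilde P(\theta)\ge(1-\varepsilon)P(\theta)-2\varepsilon V\qquad\text{for all }\theta\in\mathbb B.\tag{10}$$

**The scheme.** Apply Theorem 3.1 to $\tilde F=\tilde P+R$, with $I=\emptyset$ and
$$m=100C_p\,n^{1-2/p}k^{2/p}.$$
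If $m>n$, use Corollary 3.2 on $F$ instead. Give each returned point $\hat\theta_V$ the score $\tilde F(\hat\theta_V)+2\varepsilon V$, which the server knows up to $\pm\eta$. Output the point with the least score. By (10) and $R\ge0$, every exact score is at least $(1-\varepsilon)F(\hat\theta_V)$.

Let $\theta^*$ minimize $F$, and consider the value $V$ with $V/2<\max\{P(\theta^*),\eta\}\le V$. By (9) and Hölder's inequality,
$$\mathbb E\,\mathrm{eff}(\theta^*)\le C_p\lambda^{2/p}n^{1-2/p}V^{2/p}=m/100 .$$
So $\theta^*$ is a competitor with probability at least $0.99$. By Chebyshev's inequality, $\tilde P(\theta^*)\le P(\theta^*)+\varepsilon V$ with probability at least $0.99$.

When both events hold, the score for this $V$ is at most $F^*+3\varepsilon V+\eta$. The output therefore has cost $(1+O(\varepsilon))F^*+O(\eta)$. Rescaling $\varepsilon$ and $\eta$ by constants gives a $(1+\varepsilon,\eta)$-solution. The total communication is
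$$\tilde O(mT+d^2)=\tilde O\big(Tn^{1-2/p}(d/\varepsilon^2)^{2/p}+d^2\big).\qquad∎$$
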